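\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pmol}{$\mathcal{P}$-MOL}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Matroid Optimization with a Linear Constraint on Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{matroid optimization with a linear constraint} (\pmol), one minimizes or maximizes a value $v(S)$ over the independent sets or bases of a matroid, subject to an upper or lower bound on a weight $w(S)$. Doron-Arad, Shachnai and Shmerler recently gave an EPTAS for the whole class. They also showed that, for the intersection of two matroids, a covering constraint is harder than a budget. We ask which of these distinctions survive when the matroids remain arbitrary but the values and weights are independent and uniform in $[0,1]$, as in the classical random knapsack problem.

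Our main result is that for every matroid on $n$ elements, given by an independence oracle, all \pmol\ variants can then be solved \emph{exactly} in quasi-polynomial time, with probability $1-O(1/n)$. The known general route to such results requires a pseudo-polynomial algorithm, and none exists for \pmol. We show instead that every Pareto-optimal base is within polylogarithmic distance of a set assembled from $O(\log n)$ greedy solutions.

Two unconditional lower bounds complement the algorithm. For two matroids, the budgeted and the covering problem both require $2^{n^{\Omega(1)}}$ queries on the same uniform data. For one matroid, $2^{n^{\Omega(1)}}$ queries become necessary as soon as each number may be drawn from its own subinterval of $[0,1]$ of length $1-o(1)$.
\end{abstract}

\section{Introduction}

A \emph{matroid} $\cM=(E,\mathcal I)$ consists of a finite set $E$ and a nonempty, downward closed family $\mathcal I$ of \emph{independent sets}, such that any independent set can be extended by an element of any larger one. The maximal independent sets are the \emph{bases}. The greedy algorithm optimizes a linear function over either family. With one additional linear inequality, the problem contains {\sc knapsack} and {\sc constrained minimum spanning tree}, and exact solutions become hard to find.

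For {\sc knapsack}, hard instances are rare: with random profits and sizes, the optimum can be found in expected polynomial time~\cite{BV04}. A general matroid brings a second source of difficulty, because its oracle can hide the optimal solution among exponentially many dependent sets. We study whether a matroid that is fixed \emph{before} the numbers are drawn can still do so.

\subsection{The \pmol\ Class and the Random Model}

Following~\cite{DKS24,DSS26}, a \pmol\ problem has the form
\[
 \mathsf{opt}\; v(S)\qquad\text{s.t.}\qquad S\in\mathcal F,\quad w(S)\triangleright L .
\]
Here $\mathsf{opt}\in\{\min,\max\}$, $\triangleright\in\{\le,\ge\}$, and $\mathcal F$ is the family of independent sets or of bases of $\cM$. We write $v(S)=\sum_{e\in S}v_e$ and $n=|E|$. We also consider two problems on the common independent sets of two matroids:
\begin{itemize}
\item {\sc budgeted matroid intersection} (BMI): maximize $v(S)$ subject to $w(S)\le L$;
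\item {\sc matroid intersection cover} (MIC): minimize $v(S)$ subject to $w(S)\ge L$.
\end{itemize}
In the \emph{random model}, an adversary chooses the matroids. Then the $2n$ numbers $v_e,w_e$ are drawn independently and uniformly from $[0,1]$. An algorithm sees the numbers and accesses the matroids through independence oracles. Oracle calls and arithmetic operations have unit cost.

\subsection{Our Contribution}

In the worst case, every nontrivial \pmol\ problem has an efficient polynomial-time approximation scheme (EPTAS)~\cite{DSS26} and no fully polynomial one (FPTAS)~\cite{DKS24}. BMI has an EPTAS~\cite{DKS23}, while MIC has none unless $\mathrm{W[1]}=\mathrm{FPT}$~\cite{DSS26}.

We show that in the random model every \pmol\ problem can be solved exactly in time $2^{O(\log^7 n)}$ (Theorem~\ref{thm:main}). The guarantee holds for every matroid, with probability $1-O(1/n)$, for all thresholds $L$ at once. To our knowledge, no subexponential bound was known for general matroids in this model.

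We then show that BMI and MIC both need $2^{n^{\Omega(1)}}$ queries in the random model, even if one of the matroids is a partition matroid (Theorem~\ref{thm:two}). For exact optimization on random data, the dividing line therefore runs between one matroid and two, whichever way the inequality points.

Finally, the algorithmic result has no analogue in the usual bounded-density model of smoothed analysis. It fails even when all densities are at most $1+o(1)$ (Theorem~\ref{thm:near}). Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Problem & Worst-case approximation & Random data & Exact solution\\
\midrule
\pmol & EPTAS, no FPTAS & uniform on $[0,1]$ & \textbf{time} $2^{O(\log^7n)}$\\
BMI & EPTAS, no FPTAS & uniform on $[0,1]$ & \textbf{needs} $2^{n^{\Omega(1)}}$ \textbf{queries}\\
MIC & no EPTAS if $\mathrm{W[1]}\ne\mathrm{FPT}$ & uniform on $[0,1]$ & \textbf{needs} $2^{n^{\Omega(1)}}$ \textbf{queries}\\
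\pmol & EPTAS, no FPTAS & densities $\le1+o(1)$ & \textbf{needs} $2^{n^{\Omega(1)}}$ \textbf{queries}\\
\bottomrule
\end{tabular}
\caption{The second column is due to~\cite{DKS23,DKS24,DSS26}. The last column is proved here.}
\label{tab}
\end{table}

\subsection{Techniques}

\paragraph{The exact algorithm.}
View each element as the point $(v_e,w_e)$ of the unit square. The classical analysis of random {\sc knapsack} shows that the Lagrangian gap is tiny and then enumerates the solutions within the gap. This fails for matroids. Consider the direct sum of one parallel class of size two and $n^{1/10}$ very large parallel classes. The useful elements of the large classes lie close to a corner of the square, so they cannot compensate for a swap in the small class. The gap can then be constant, with exponentially many bases inside it. In general, a matroid can make $\Theta(\log n)$ distances from the corner relevant.

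We handle one distance scale at a time. Fix a Lagrange multiplier, and suppose that a base differs from the greedy base in many elements \emph{away from the corners}. We show that the matroid then contains many more exchanges of comparable cost. Their random weights can be combined into a base that is better in both coordinates. Hence a Pareto-optimal base is almost greedy away from the corners. We guess its few deviations and recurse into the corners with a new multiplier.

The main difficulty is that the guesses at one scale determine the matroid at the next, so the analysis must survive a union bound over them. A failure probability exponentially small in the number of deviations would let that number grow geometrically with the depth. We avoid this by splitting the argument in two. The step that produces many exchanges is carried out in a restriction of the original matroid, which does not depend on the guesses. It turns $K$ deviations into $K^2/\mathrm{polylog}\,n$ exchanges. Only the step that combines exchanges needs the union bound, and the quadratic gain pays for it.

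\paragraph{The lower bounds.}
We hide one base in a paving matroid, as in~\cite{DKS24,DSS26}. Those constructions need carefully chosen weights. Our task is to manufacture such weights from random ones. With two matroids, long alternating paths through parallel classes of three different sizes achieve this.

\subsection{Related Work}

\paragraph{Random knapsack and integer programs.}
Lueker~\cite{Lue82} bounded the integrality gap of random {\sc knapsack}, and exact algorithms were given in~\cite{GMS84,BV04}. Dyer and Frieze~\cite{DF89} treated several constraints, and~\cite{DDM21,BDM23} analyzed branch-and-bound on random integer programs. From this line of work we borrow the idea of repairing slack with random elements of small reduced cost, using a second-moment estimate and repeated trials. Frieze and Tkocz~\cite{FT20} find asymptotically optimal constrained spanning trees in randomly weighted complete graphs.

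\paragraph{Smoothed analysis.}
Beier and V\"ocking~\cite{BV06} proved that a binary optimization problem has polynomial smoothed complexity if and only if it has a randomized pseudo-polynomial algorithm. Such algorithms exist for represented linear matroids and for intersections of two of them~\cite{CGM92}, but not for general matroids~\cite{DKS24}. The expected number of Pareto-optimal solutions is polynomial for every feasible family~\cite{BRV07}. In our hard instances these few solutions cannot be found efficiently.

\paragraph{Matroids with a linear constraint.}
The use of two adjacent Lagrangian optima goes back at least to~\cite{RG96} and underlies the schemes of~\cite{HL04,DSS26}. Eisenbrand, Rohwedder and W\k{e}grzycki~\cite{ERW24} prove worst-case proximity bounds for bases of prescribed weight. Their bounds are polynomial in the largest integer weight, so they give no information at the precision of random data.

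\section{An Exact Algorithm for Random \pmol}
\label{sec:alg}

Until Section~\ref{sec:derive} we work with bases and prefer small $v$ and small $w$. A base is \emph{Pareto-optimal} if no base is at least as good in both coordinates and better in one. For $\Omega\subseteq\mathbb R^2$, let $E(\Omega)$ be the set of elements whose points lie in $\Omega$. We assume that $n$ is large and ignore ties, which have probability zero. Put
\[
 \ell=\lceil\log_2n\rceil,\qquad D=4\ell,\qquad \Gamma=C_2\ell^4,\qquad K=C_3\ell^5,\qquad d_0=C_1K\ell^3,
\]
where $C_1,C_2,C_3$ are large integer constants, chosen in this order.

We use standard matroid notions~\cite{Oxl11}. A matroid $\cN$ is a \emph{quotient} of a matroid $\cM$ on the same ground set if every element spanned by a set in $\cM$ is spanned by that set in $\cN$. In this case the difference of rank functions $r_\cM-r_\cN$ is nondecreasing. We call its value on the ground set the \emph{drop} of $\cN$. For disjoint sets $X,Y$, the minor $(\cM/X)|Y$ is a quotient of $\cM|Y$.

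\subsection{Multipliers and Levels}

We take multipliers from the set $\Lambda=\{(1+n^{-5})^j:j\in\mathbb Z\}\cap[n^{-3},n^3]$, which has polynomial size. For $\lambda\in\Lambda$ let
\[
 c_e=v_e+\lambda w_e,\qquad t_e=\lambda w_e .
\]
We call $c_e$ the \emph{level} of $e$. The \emph{$\lambda$-greedy base} of a matroid is its base of minimum total level.

The points are \emph{generic} if the order by level is the order by $v$ for the smallest multiplier, is the order by $w$ for the largest, and changes by at most one adjacent transposition between consecutive multipliers.

\begin{lemma}\label{lem:generic}
The points are generic with probability $1-O(1/n)$.
\end{lemma}
\begin{proof}
Two elements $e,f$ can change order only when $\lambda$ crosses $|v_e-v_f|/|w_e-w_f|$. This ratio lies outside $[2n^{-3},n^3/2]$ with probability $O(n^{-3})$. Given two distinct pairs, choose $e$ in the first pair only and expose all numbers except $v_e$. The two ratios are within a factor $1+n^{-5}$ only if $v_e$ falls in a set of measure $O(n^{-5})$. A union bound completes the proof.
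\end{proof}

A \emph{region} $\Omega$ is either a triangle with vertices $(0,0),(\alpha,0),(0,\beta)$ or the unit square, for which we set $\alpha=\beta=1$. The \emph{scale} of $(\Omega,\lambda)$ is $s=\min\{\alpha,\lambda\beta\}$. Let $\cN$ be a matroid whose points lie in $\Omega$, and let $B^\circ$ be its $\lambda$-greedy base. A base $B$ of $\cN$ is \emph{$\lambda$-close} if
\[
 c(B)-c(B^\circ)\le 2s\qquad\text{and}\qquad |t(B)-t(B^\circ)|\le s .
\]

\begin{lemma}\label{lem:close}
If the points are generic, every Pareto-optimal base $B$ of $\cN$ is $\lambda$-close for some $\lambda\in\Lambda$.
\end{lemma}
\begin{proof}
Let $B_\lambda$ be the $\lambda$-greedy base. The first of these bases minimizes $v$, so its weight is at least $w(B)$. The last one minimizes $w$. Hence $w(B_{\lambda'})\le w(B)\le w(B_\lambda)$ for some consecutive $\lambda<\lambda'$. Pareto-optimality gives $v(B)\le v(B_{\lambda'})$.

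If $B_\lambda=B_{\lambda'}$, we are done. Otherwise $B_{\lambda'}=B_\lambda-a+b$ for the transposed pair $a,b$, and
\[
 0<t_a-t_b<v_b-v_a<2(t_a-t_b).
\]
Since $v_b-v_a\le\alpha$ and $t_a-t_b\le\lambda\beta$, we get $t_a-t_b\le s$. Thus $|t(B)-t(B_\lambda)|\le s$ and $c(B)-c(B_\lambda)\le v_b-v_a\le2s$.
\end{proof}

Let $E_z$ be the set of elements of $\cN$ of level at most $z$. The \emph{deficiency} of a base $B$ at $z$ is $\df(z)=r_\cN(E_z)-|B\cap E_z|\ge0$. Since $|B^\circ\cap E_z|=r_\cN(E_z)$ for all $z$,
\begin{equation}\label{eq:def}
 c(B)-c(B^\circ)=\int\df(z)\,dz .
\end{equation}

\subsection{Windows and Near-Ties}
\label{sec:windows}

In this subsection and the next, we fix the following objects:
\begin{itemize}
\item a region $\Omega$ and a multiplier $\lambda$, with scale $s$;
\item a matroid $\cM_0$ on at most $n$ elements;
\item a family $\cQ$ of at most $(n+1)^{\ell K}$ quotients of $\cM_0$, each of drop at most $16\ell$.
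\end{itemize}
The points of $\cM_0$ are then drawn independently and uniformly from $\Omega$. Let $A$ be the $\lambda$-greedy base of $\cM_0$. With $H=\max\{\alpha,\lambda\beta\}$, define
\[
 z_0=s/8,\qquad z_1=\begin{cases}H/2&\text{if $\Omega$ is a triangle},\\ 1+\lambda-s/4&\text{if $\Omega$ is the square},\end{cases}
 \qquad Z=[z_0-s/16,\;z_1+s/16].
\]
Given $c_e=z$, the variable $t_e$ is uniform on an interval, the \emph{chord} at $z$. The density of $c_e$ is proportional to the length of the chord.

\begin{lemma}\label{lem:chord}
On $Z$, the chord has length between $s/16$ and $s$, and its midpoint is a $3$-Lipschitz function of $z$.
\end{lemma}
\begin{proof}
For the square, the chord is $[\max\{0,z-1\},\min\{z,\lambda\}]$, of length $\min\{z,s,1+\lambda-z\}$. For a triangle, it is $[0,z]$ when $z\le s$. When $z>s$, it is $[0,g(z)]$ or $[z-g(z),z]$, according to which leg is shorter, where $g(z)=s(H-z)/(H-s)$. In this case $s<z\le9H/16$, so $7s/16\le g(z)\le s$ and $|g'|\le9/7$.
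\end{proof}

A \emph{grid} has a width $\delta=2^{-j}s$, where $6\le j\le3\ell$, and a shift $\phi\in\{0,\delta/2\}$. Its \emph{windows} are the intervals $(z,z+\delta]\subseteq Z$ with $z\in\phi+\delta\mathbb Z$. For $\cN\in\cQ\cup\{\cM_0\}$, the \emph{tie matroid} of $\cN$ is the direct sum of the minors $(\cN|E_{z+\delta})/E_z$ over all windows.

The elements of the greedy base of $\cN$ that lie in windows form the greedy base of the tie matroid. Replacing them by any other base of the tie matroid yields a base of $\cN$ with the same number of elements in each window. The \emph{diameter} $d$ of the grid is the maximum of $|F\setminus F'|$ over bases $F,F'$ of the tie matroid of $\cM_0$.

\begin{lemma}\label{lem:finest}
A grid of width $2^{-3\ell}s$ has $d<d_0$ with probability at least $1-e^{-\ell^3}$.
\end{lemma}
\begin{proof}
Expose the points one by one. The diameter is at most the number of points that land in an already occupied window. A given window has probability at most $2\delta/s\le2n^{-3}$, so each point does this with conditional probability at most $2n^{-2}$. Hence $\Pr[d\ge\ell^3]\le(2/n)^{\ell^3}$.
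\end{proof}

For a non-loop $e\notin A$, its \emph{threshold} $\vartheta_e$ is the least $z$ such that $E_z$ spans $e$ in $\cM_0$. Its \emph{slack} is $c_e-\vartheta_e>0$. We call $e$ a \emph{near-tie} of a grid if its slack is at most $\delta/\Gamma$ and its threshold lies in the middle half $(z+\delta/4,z+3\delta/4]$ of a window. The next lemma involves only $\cM_0$, and not the family $\cQ$. It is similar in spirit to the sampling lemma of~\cite{KKT95}.

\begin{lemma}\label{lem:ties}
For each grid, with probability at least $1-2e^{-\ell^3}$, either $d\ge d_0$ or there are at most $K/20$ near-ties.
\end{lemma}
\begin{proof}
Expose, for every element, which window contains its level, or whether it lies below or above all windows. This determines the tie matroid of $\cM_0$. Assume $d<d_0$, so that the tie matroid has at most $(n+1)^{2d_0}$ bases. The levels remain independent. By Lemma~\ref{lem:chord}, the density of each varies by a factor of at most $16$ over its window.

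Fix a base $F$ of the tie matroid and expose the levels of its elements. For a non-loop $e\notin F$ of the tie matroid, let $\vartheta^F_e$ be the largest level of an element of $F$ in the fundamental circuit of $e$. Then $F$ is the greedy base exactly when $c_e>\vartheta_e^F$ for all such $e$, and in that case $\vartheta^F_e=\vartheta_e$.

Let $U_F$ be the set of these elements for which $\vartheta_e^F$ is in the middle half of the window. Each of them independently falls below $\vartheta_e^F$ with probability at least $1/64$. Therefore
\[
 \Pr[F\text{ is greedy and }|U_F|\ge u]\le e^{-u/64}.
\]
Take $u=64(2d_0\ln(n+1)+\ell^3)=O(C_1K\ell^4)$. By a union bound over $F$, the greedy base has $|U_F|<u$ except with probability $e^{-\ell^3}$.

Now condition also on $F$ being greedy. Every near-tie lies in the same window as its threshold, so it belongs to $U_F$. The levels of the elements of $U_F$ are still independent, and each ranges over an interval of length at least $\delta/4$. Each element is thus a near-tie with probability at most $64/\Gamma$. By the Chernoff bound, there are at most $384u/\Gamma+2\ell^3$ near-ties, except with probability $e^{-\ell^3}$. This is at most $K/20$ when $C_2$ is large in terms of $C_1$.
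\end{proof}

\subsection{Exchanges and Proximity at One Scale}

We next show that a large diameter allows us to adjust the weight of the greedy base almost for free. We use the following theorem of Greene and Magnanti.

\begin{lemma}[\cite{GM75}]\label{lem:GM}
Let $F,F'$ be bases of a matroid and let $X_1,\dots,X_k$ partition $F\setminus F'$. There is a partition $Y_1,\dots,Y_k$ of $F'\setminus F$ such that $(F\setminus X_i)\cup Y_i$ is a base for every $i$.
\end{lemma}

We also need two density bounds. Consider a sum of $j$ independent centered uniform variables whose ranges have lengths in $[s/16,s]$. Its standard deviation is $\varsigma=\Theta(s\sqrt j)$, and its density $f$ is symmetric and log-concave. Then
\begin{equation}\label{eq:density}
 f=O\bigl(1/(s\sqrt j)\bigr)\text{ everywhere},\qquad
 f=\Omega\bigl(1/(s\sqrt j)\bigr)\text{ on $[-3s,3s]$ for large $j$}.
\end{equation}
The first bound holds because a log-concave density is at most $1/\varsigma$~\cite{LV07}. For the second, $f$ is nonincreasing on $[0,\infty)$, and the central limit theorem gives constant mass to $[3s,3s+\varsigma]$.

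\begin{lemma}\label{lem:hit}
For each grid, the following holds with probability at least $1-e^{-\ell^3}$. If $d\ge d_0$, then for every $\cN\in\cQ$, with greedy base $B^\circ$, and every $y\in[-2s,2s]$, there is a base $B'$ of $\cN$ such that
\[
 c(B')-c(B^\circ)\le D\delta\qquad\text{and}\qquad|t(B')-t(B^\circ)-y|\le2D\delta .
\]
\end{lemma}
\begin{proof}
Expose all levels and assume $d\ge d_0$. Let $\xi_e$ be $t_e$ minus the midpoint of its chord. These are independent centered uniform variables. Fix $\cN\in\cQ$ and a multiple $y$ of $\delta$ in $[-2s,2s]$.

\emph{Disjoint exchanges.}
The tie matroid of $\cN$ is a quotient of that of $\cM_0$. Its drop is a sum of increments of $r_{\cM_0}(E_z)-r_\cN(E_z)$ over disjoint intervals, and hence is at most $16\ell$. Two bases that attain the diameter therefore contain bases $F_1,F_2$ of the tie matroid of $\cN$ with $|F_1\setminus F_2|\ge d_0-16\ell$. Let $F$ be the part of $B^\circ$ in the windows. By the triangle inequality, $|F\setminus F'|\ge d_0/4$ for some $F'\in\{F_1,F_2\}$.

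Lemma~\ref{lem:GM} now gives $k=\lfloor d_0/(4D)\rfloor$ pairwise disjoint exchanges $(X_i,Y_i)$ for $F$, with $|X_i|=|Y_i|=D$. For every $X\subseteq X_i$ of size $D/2$, augment $F\setminus X$ from $(F\setminus X_i)\cup Y_i$. This gives a set $Y(X)\subseteq Y_i$ such that $(F\setminus X)\cup Y(X)$ is a base of the tie matroid. All these choices depend only on the levels. Call $X$ a \emph{hit} if $|\xi(Y(X))-\xi(X)-y|\le\delta$.

\emph{One exchange contains a hit with constant probability.}
Fix $i$, let $T$ be the number of hits in $X_i$, and put $\mu=\binom{D}{D/2}\delta/(s\sqrt D)$. We have $\mu\ge1$, because $D=4\ell$ and $\delta\ge2^{-3\ell}s$. By~\eqref{eq:density}, $\E T=\Theta(\mu)$.

Suppose $|X\setminus X'|=j\ge1$. The variables on $X\setminus X'$ occur only in the condition for $X$, and those on $X'\setminus X$ only in the condition for $X'$. By~\eqref{eq:density}, both sets are hits with probability $O(\delta^2/(s^2j))$. For a random pair of sets, $j$ has mean $D/4$ and variance $O(D)$. By Chebyshev's inequality, the average of $1/j$ over distinct pairs is $O(1/D)$. Hence $\E T^2=O(\mu+\mu^2)=O(\mu^2)$, and $\Pr[T>0]\ge(\E T)^2/\E T^2=\Omega(1)$.

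\emph{Conclusion.}
The $k$ exchanges use disjoint variables, so there is no hit with probability at most $e^{-\Omega(k)}=e^{-\Omega(C_1K\ell^2)}$. There are $e^{O(K\ell^2)}$ choices of $(\cN,y)$. For large $C_1$, all of them have a hit except with probability $e^{-\ell^3}$.

Given a hit $X$, let $B'=(B^\circ\setminus X)\cup Y(X)$. The sets $X$ and $Y(X)$ can be paired within windows. Their total levels thus differ by at most $D\delta/2$, and their sums of midpoints by at most $3D\delta/2$. Rounding an arbitrary $y$ to a multiple of $\delta$, we obtain an error of at most $2\delta+3D\delta/2\le2D\delta$.
\end{proof}

Combining the three probabilistic lemmas gives proximity at a single scale.

\begin{lemma}\label{lem:scale}
With probability $1-e^{-\Omega(\ell^3)}$, for every $\cN\in\cQ$ and every $\lambda$-close Pareto-optimal base $B$ of $\cN$, at most $K$ elements of $A\sd B$ have level in $(z_0,z_1]$.
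\end{lemma}
\begin{proof}
Assume that the conclusions of Lemmas~\ref{lem:finest}, \ref{lem:ties} and~\ref{lem:hit} hold for all $O(\ell)$ grids. Let $G=c(B)-c(B^\circ)\le2s$. Let $\delta$ be the largest grid width with $7D\delta\le G$, or the smallest grid width if there is none. The width $s/64$ does not qualify, so in both cases $G\le14D\delta$.

We claim that both grids of width $\delta$ have $d<d_0$. For the smallest width this is Lemma~\ref{lem:finest}. Otherwise $7D\delta\le G$. If $d\ge d_0$, apply Lemma~\ref{lem:hit} with $y=t(B)-t(B^\circ)-3D\delta\in[-2s,2s]$. The resulting base satisfies
\[
 D\delta\le t(B)-t(B')\le5D\delta\qquad\text{and}\qquad c(B)-c(B')\ge6D\delta .
\]
Since $v=c-t$, it is better than $B$ in both coordinates. This contradiction proves the claim.

We now bound $B\setminus A$. If $e\in B\setminus A$ and $\vartheta_e\le z<c_e$, then $e\notin E_z$, and $E_z$ spans $e$ in $\cM_0$ and hence in $\cN$. As $B$ is independent in $\cN$, there are at most $\df(z)$ such elements for each $z$. Integrating and using~\eqref{eq:def},
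\[
 \sum_{e\in B\setminus A}(c_e-\vartheta_e)\le G .
\]
So the number of elements of $B\setminus A$ with slack above $\delta/\Gamma$ is at most $G\Gamma/\delta\le14D\Gamma$. This is at most $K/10$ for $C_3\ge560C_2$. Any other element of $B\setminus A$ with level in $(z_0,z_1+s/32]$ is a near-tie of one of the two grids, because $\delta\le s/64$. By Lemma~\ref{lem:ties}, at most $K/5$ elements of $B\setminus A$ in total have level in this interval.

It remains to bound $A\setminus B$. By~\eqref{eq:def}, some $z\in[z_1,z_1+s/32]$ has $\df(z)\le64$. Then
\[
 |A\cap E_z|=r_{\cM_0}(E_z)\le|B\cap E_z|+64+16\ell,\qquad |A\cap E_{z_0}|\ge|B\cap E_{z_0}| .
\]
Thus, among the levels in $(z_0,z]$, the set $A\setminus B$ has at most $64+16\ell$ more elements than $B\setminus A$. Altogether we get at most $2K/5+64+16\ell\le K$ elements.
\end{proof}

\subsection{Nested Triangles}

We return to a matroid $\cM$ whose points are uniform in $\Omega_0=[0,1]^2$. A \emph{schedule} of length $j\le\ell$ is a sequence $\pi=((\lambda_1,h_1),\dots,(\lambda_j,h_j))$ with $\lambda_i\in\Lambda$. It defines the triangles
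\[
 \Omega_i=\{(v,w)\in\Omega_0: v+\lambda_iw\le h_i\}.
\]
We require $h_i$ to be a multiple of $s_i/(16n)$ in $[s_i/4,s_i/2]$, where $s_i$ is the scale of $(\Omega_{i-1},\lambda_i)$. This ensures $\Omega_i\subseteq\frac12\Omega_{i-1}$. There are $e^{O(\ell^2)}$ schedules, and they do not depend on the data.

The \emph{upper corner} of a schedule is $\Omega^+=\{(v,w)\in\Omega_0:v+\lambda_1w>1+\lambda_1-s_1/4\}$, which lies in $(3/4,1]^2$. Its \emph{rings} are
\[
 R_1=\Omega_0\setminus\bigl(\Omega^+\cup\tfrac12\Omega_1\bigr),\qquad R_i=\tfrac12\Omega_{i-1}\setminus\tfrac12\Omega_i\quad(i\ge2).
\]
The rings are disjoint. The $\lambda_i$-levels of $R_i$ lie in the interval $(z_0,z_1]$ defined by $(\Omega_{i-1},\lambda_i)$. Let $A_i$ be the $\lambda_i$-greedy base of $\cM|E(\Omega_{i-1})$, and define the \emph{layered greedy set}
\[
 A_\pi=\bigcup_{i=1}^j\bigl(A_i\cap E(R_i)\bigr).
\]

\begin{lemma}\label{lem:layers}
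The following holds with probability $1-e^{-\Omega(\ell^3)}$. If the points are generic and none lies in $[0,2^{-\ell}]^2$, then for every Pareto-optimal base $B$ of $\cM$ there is a schedule $\pi$ of length $\ell$ with
\[
 \bigl|(B\setminus E(\Omega^+))\sd A_\pi\bigr|\le\ell K .
\]
\end{lemma}
\begin{proof}
\emph{The event.}
Fix a schedule $\pi$ of length $1\le j<\ell$. Expose the set $E(\Omega_j)$ and the points of all other elements. The unexposed points are independent and uniform in $\Omega_j$.

The set $A_\pi\setminus E(\Omega_j)$ is now determined. Indeed, let $e\in E(R_i\setminus\Omega_j)$. Whether $e\in A_i$ depends only on which elements of $E(\Omega_{i-1})$ have smaller $\lambda_i$-level than $e$. All elements of $E(\Omega_j)$ do: for $i=j$ by the definition of $\Omega_j$, and for $i<j$ because $\Omega_j\subseteq\frac12\Omega_i$.

Let $\cM_0=\cM|E(\Omega_j)$. Let $\cQ_\pi$ consist of those quotients $(\cM/X)|E(\Omega_j)$ of drop at most $16\ell$ for which $X\subseteq E\setminus E(\Omega_j)$ differs from $A_\pi\setminus E(\Omega_j)$ in at most $\ell K$ elements. This family is determined by the exposed data and has at most $(n+1)^{\ell K}$ members. For the empty schedule, take $\cM_0=\cM$ and $\cQ_\pi=\{\cM\}$. In either case we are in the setting of Section~\ref{sec:windows}. By a union bound, with probability $1-e^{-\Omega(\ell^3)}$ the conclusion of Lemma~\ref{lem:scale} holds for all these schedules and all $\lambda\in\Lambda$. Assume that it does.

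\emph{Restricting $B$ to a triangle.}
Consider any schedule of length $j\ge1$, and put $B^-=B\setminus E(\Omega^+)$. The set $B^-$ spans $E(\Omega_1)$. Otherwise some $e\in E(\Omega_1)\setminus B$ has an element $f\in E(\Omega^+)$ in its fundamental circuit, and $B-f+e$ is better than $B$ in both coordinates. Define
\[
 X_j=B^-\setminus E(\Omega_j),\qquad B_j=B\cap E(\Omega_j),\qquad \cN_j=(\cM/X_j)|E(\Omega_j).
\]
Then $B_j$ is a base of $\cN_j$. For any base $B'$ of $\cN_j$, the set $X_j\cup B'$ is independent and has the same span as $B^-$. So $(B\setminus B_j)\cup B'$ is a base of $\cM$, and it follows that $B_j$ is Pareto-optimal in $\cN_j$. We also set $\cN_0=\cM$ and $B_0=B$.

\emph{Building the schedule.}
We extend the schedule one step at a time, maintaining two properties at length $j$:
\begin{enumerate}
\item[(i)] $|(B\sd A_i)\cap E(R_i)|\le K$ for all $i\le j$;
\item[(ii)] $\cN_j$ has drop at most $16j$ as a quotient of $\cM|E(\Omega_j)$.
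\end{enumerate}
For $j\ge1$, the first $j$ rings cover $\Omega_0\setminus(\Omega^+\cup\Omega_j)$, so (i) and (ii) imply $\cN_j\in\cQ_\pi$. This also holds for $j=0$. By Lemma~\ref{lem:close}, we can choose $\lambda_{j+1}$ so that $B_j$ is $\lambda_{j+1}$-close. Write $s=s_{j+1}$.

By~\eqref{eq:def}, the levels in $[s/4,s/2]$ at which $B_j$ has deficiency at most $16$ have measure greater than $s/8$. They form at most $n+1$ intervals, so one of these levels is a multiple of $s/(16n)$. Take it as $h_{j+1}$. The drop of $\cN_{j+1}$ is
\[
 r_\cM(E(\Omega_{j+1}))-|B_{j+1}|\le16j+\df(h_{j+1})\le16(j+1),
\]
which gives (ii). Lemma~\ref{lem:scale} gives (i).

At length $\ell$ we have $\Omega_\ell\subseteq[0,2^{-\ell}]^2$. The rings therefore contain all points outside $\Omega^+$, and the lemma follows from (i).
\end{proof}

\subsection{Deriving the Algorithm}
\label{sec:derive}

Lemma~\ref{lem:layers} says nothing about the upper corner, which we treat by duality. A base $B$ is Pareto-optimal in $\cM$ if and only if $E\setminus B$ is Pareto-optimal in the dual matroid with the points $(1-v_e,1-w_e)$. Let $A^*_\pi$ denote the layered greedy sets of this dual instance, and put $E^+=E((1/2,1]^2)$. An \emph{anchor} of $\cM$ is a set
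\[
 (A_\pi\setminus E^+)\cup(E^+\setminus A^*_{\pi'}),
\]
where $\pi$ and $\pi'$ are schedules of length $\ell$. There are $n^{O(\log n)}$ anchors, and each can be computed in polynomial time.

\begin{algorithm}[ht]
\caption{Exact algorithm for random \pmol}\label{alg}
\begin{algorithmic}[1]
\State Set $v'=v$ if $\mathsf{opt}=\min$, and $v'=1-v$ otherwise.
\State Set $w'=w$ if $\triangleright$ is $\le$, and $w'=1-w$ otherwise.
\For{every cardinality $k$ of a member of $\mathcal F$}
  \State Compute the anchors of the truncation of $\cM$ to rank $k$, with the points $(v'_e,w'_e)$.
  \State List all sets that differ from an anchor in at most $2\ell K$ elements.
\EndFor
\State \Return the best listed $S\in\mathcal F$ with $w(S)\triangleright L$, or ``infeasible'' if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every \pmol\ problem and every matroid on $n$ elements, Algorithm~\ref{alg} runs in time $2^{O(\log^7n)}$. In the random model, with probability $1-O(1/n)$, it returns an optimal solution or correctly reports infeasibility, simultaneously for all thresholds $L$.
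\end{theorem}
\begin{proof}
The algorithm lists $n^{O(\log n)}(n+1)^{2\ell K}=2^{O(\log^7n)}$ sets and spends polynomial time on each.

The points $(v'_e,w'_e)$ are independent and uniform. With probability $1-O(1/n)$, both they and their reflections $(1-v'_e,1-w'_e)$ are generic and avoid $[0,2^{-\ell}]^2$. By a union bound, we may also assume the conclusion of Lemma~\ref{lem:layers} for all truncations of $\cM$ and their duals. None of these events depends on $L$.

Let $B$ be a Pareto-optimal base of a truncation. By Lemma~\ref{lem:layers}, it differs from some $A_\pi$ in at most $\ell K$ elements outside $E^+$. By the same lemma for the dual, whose upper corner contains no element of $E^+$, its complement differs from some $A^*_{\pi'}$ in at most $\ell K$ elements of $E^+$. Hence $B$ is listed.

Finally, an optimal solution $S$ is a base of the truncation to rank $|S|$. Some Pareto-optimal base $B$ of this truncation has $v'(B)\le v'(S)$ and $w'(B)\le w'(S)$. Since $|B|=|S|$, the set $B$ is feasible and optimal as well.
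\end{proof}

\section{Hardness Proofs}
\label{sec:hard}

Both lower bounds use the following standard hiding argument; see~\cite{DKS24}. Let $\cH$ be a family of $k$-subsets of a finite set, any two of which have symmetric difference at least four. The $k$-subsets outside $\cH$ are the bases of a sparse paving matroid $\Pi$. For $J\in\cH$, making $J$ a base as well gives another such matroid $\Pi_J$.

We replace each element of $\Pi_J$ by a parallel class and possibly add a fixed direct summand. The \emph{pattern} of a set is the collection of elements of $\Pi_J$ whose parallel classes it meets. Nothing else in the instance will depend on $J$.

\begin{lemma}\label{lem:hide}
Suppose that with probability $1-o(1)$ over the data, for every $J\in\cH$, the instance built from $\Pi_J$ is feasible and all its optimal solutions have pattern $J$. Then for every randomized algorithm making at most $T$ queries, there is a $J$ on which it finds an optimal solution with probability at most $(T+1)/|\cH|+o(1)$.
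\end{lemma}
\begin{proof}
Fix the data and the random bits, and run the algorithm for at most $T$ queries with $\Pi$ in place of $\Pi_J$. A query distinguishes $\Pi$ from $\Pi_J$ only if it has pattern $J$. So for all but $T+1$ choices of $J$, the run on $\Pi_J$ is the same and its output does not have pattern $J$. Average over $J$, the data and the random bits.
\end{proof}

\subsection{Two Matroids with Uniform Data}

\begin{theorem}\label{thm:two}
In the random model, every randomized algorithm that solves BMI, or MIC, exactly with constant probability needs $2^{\Omega(n^{1/39})}$ independence queries. This holds even if one of the two matroids is a partition matroid.
\end{theorem}
\begin{proof}
Let $m$ be large and even, and put $q=m^8$, $N=m^{10}$ and $\gamma=m^{-2}$. We build $m$ gadgets. Gadget $i$ consists of disjoint classes $C_{i,0},\dots,C_{i,4q-1}$. The $2q$ classes of even index have size $2N(1+\gamma)-1$. Of the classes of odd index, $q$ have size $N-1$, and the other $q$, called \emph{big}, have size $m^{30}$. Thus $n=\Theta(m^{39})$. Other values of $n$ are reached by adding loops.

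\emph{The matroids.}
On elements $a_1,b_1,\dots,a_m,b_m$, let $\cH$ consist of the sets that contain exactly one element of each pair $\{a_i,b_i\}$ and exactly $m/2$ of the $a_i$. This is the family used in the MIC reduction of~\cite{DSS26}. In $\Pi_J$, replace $a_i$ by the parallel class $C_{i,0}$ and $b_i$ by $C_{i,4q-1}$. The matroid $\cM_1$ is the direct sum of the result and the partition matroid with parts $C_{i,2p-1}\cup C_{i,2p}$, for $1\le p<2q$. The matroid $\cM_2$ is the partition matroid with parts $C_{i,2p}\cup C_{i,2p+1}$, for $0\le p<2q$. All capacities are one.

Both matroids have rank $\rho=2qm$. A common base contains exactly one element of every two consecutive classes of a gadget. Hence each gadget is either \emph{on}, using one element of each even class, or \emph{off}, using one element of each odd class. If $m/2+j$ gadgets are on, we call $j$ the \emph{imbalance}. A common base of imbalance zero has pattern $J$.

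\emph{The data.}
Write $u_e=1-v_e$. The \emph{leader} of a big class is its element of smallest $u+w$, and this sum has expectation $O(m^{-15})$. In any other class, the leader is the element of smallest $u$. If that class has size $z$, its leader's $u$ has mean $1/(z+1)$ and variance $O(z^{-2})$, and its $w$ is uniform.

Ignoring the big classes, the leaders used by an on-gadget have expected totals $(u,w)=(q/N-\eta,\,q)$, where
\[
 \eta=\frac{q}{N}\cdot\frac{\gamma}{1+\gamma}=\Theta(m^{-4}).
\]
For an off-gadget the expected totals are $(q/N,\,q/2)$. Put $u_0=mq/N-m\eta/2$ and $w_0=3mq/4$.

Sum the absolute deviations from these totals over both states of all gadgets. The expectation of this sum is $O(m\sqrt q/N)=o(\eta)$ for $u$ and $O(m\sqrt q)=o(q)$ for $w$. The leaders of all big classes together have expected $u+w$ equal to $O(m^{-6})=o(\eta)$. By Markov's inequality, with probability $1-o(1)$, for every choice of states the corresponding set $S$ of leaders satisfies
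\begin{equation}\label{eq:leaders}
 u(S)=u_0-j\eta\pm o(\eta),\qquad w(S)=w_0+jq/2\pm o(q).
\end{equation}

We next bound what can be gained by using non-leaders. Let $\lambda=8\eta/q$. In a class that is not big, a non-leader does not reduce $u$. It reduces $u+\lambda w$ by at most $\lambda$, and only if the two smallest $u$-values of the class are within $\lambda$ of each other. This has probability $O(N\lambda)$. The total possible reduction thus has expectation $O(mqN\lambda^2)=O(m\gamma\eta)=o(\eta)$. In the big classes, the reduction in either quantity is at most the total $u+w$ of the leaders. So with probability $1-o(1)$, every common base $S$ of imbalance $j$ satisfies
\begin{equation}\label{eq:all}
 u(S)\ge u_0-j\eta-o(\eta),\qquad u(S)+\lambda w(S)\ge u_0+\lambda w_0+3j\eta-o(\eta).
\end{equation}

\emph{The thresholds.}
Call a common independent set $S$ \emph{good} if
\[
 v(S)\ge\rho-u_0-\eta/4\qquad\text{and}\qquad w(S)\le w_0+q/8 .
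\]
By~\eqref{eq:leaders}, the set of leaders with pattern $J$ is good. Conversely, let $S$ be good. Since $u_0+\eta/4<1$, it has $\rho$ elements and is a common base. It satisfies $u(S)\le u_0+\eta/4$ and $u(S)+\lambda w(S)\le u_0+\lambda w_0+5\eta/4$. By~\eqref{eq:all}, the first inequality excludes $j<0$ and the second excludes $j>0$. Hence $S$ has pattern $J$.

For BMI take $L=w_0+q/8$. For MIC interchange the names of $v$ and $w$, which preserves their distribution, and take $L=\rho-u_0-\eta/4$. In both cases every optimal solution is good. Lemma~\ref{lem:hide} with $|\cH|=\binom m{m/2}$ completes the proof.
\end{proof}

\subsection{One Matroid with Nearly Uniform Data}

\begin{theorem}\label{thm:near}
Suppose that the numbers $v_e,w_e$ are independent, and that each is uniform on a subinterval of $[0,1]$ of length $1-O(n^{-2/11})$ chosen by the adversary. Then solving the budgeted variant $(\max,\le)$ or the covering variant $(\min,\ge)$ of \pmol\ over independent sets, exactly and with constant probability, needs $2^{\Omega(n^{1/11})}$ independence queries.
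\end{theorem}
\begin{proof}
Let $m$ be large and even, $k=m/2$ and $\eta=m^{-3}$. As in~\cite{DKS24}, let $\cH$ be the family of $k$-subsets of $\{1,\dots,m\}$ with a given sum $\sigma$. Choose $\sigma$ so that $|\cH|\ge\binom mk/m^2$. Replace each element $i$ of $\Pi_J$ by $m^{10}$ parallel copies, so that $n=m^{11}$. For a copy $e$ of $i$, let $u_e=1-v_e$ be uniform on $[i\eta,1]$ and let $w_e$ be uniform on $[(m-i)\eta,1]$.

The leader of a class is its element of smallest $u+w$. This sum exceeds its lower bound $m\eta$ by $O(m^{-5})$ in expectation. So with probability $1-o(1)$, the total excess of all leaders is below $\eta/2$. Call an independent set $S$ good if
\[
 v(S)\ge k-(\sigma+\tfrac12)\eta\qquad\text{and}\qquad w(S)\le(km-\sigma+\tfrac12)\eta .
\]
The leaders of the classes in $J$ form a good set. Any good set has $k$ elements, since $(\sigma+\frac12)\eta<1$. The sum of its pattern is at most $\sigma$ by the first inequality and at least $\sigma$ by the second. Its pattern is therefore $J$. We choose the thresholds as in Theorem~\ref{thm:two} and apply Lemma~\ref{lem:hide}.
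\end{proof}

\section{Discussion}

On uniform random data, a single matroid cannot hide the optimum of a \pmol\ problem from a quasi-polynomial algorithm. Two matroids can, under a budget as well as under a covering constraint. So can one matroid, if the distributions of its elements are allowed to differ slightly.

Our upper bound is not polynomial, and we have not optimized the power of the logarithm. The algorithm also does not certify that its output is optimal. The main open question is whether random \pmol\ can be solved in expected polynomial time for every matroid, as random {\sc knapsack} can. It would also be interesting to treat any fixed number of linear constraints. There the relevant elements can gather near the edges of the cube as well as near its corners.

\begin{thebibliography}{99}\small
\bibitem{BRV07} R.~Beier, H.~R\"oglin and B.~V\"ocking. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. In \emph{IPCO}, 2007.
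\bibitem{BV04} R.~Beier and B.~V\"ocking. Random knapsack in expected polynomial time. \emph{J. Comput. Syst. Sci.}, 69(3), 2004.
\bibitem{BV06} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35(4), 2006.
\bibitem{BDM23} S.~Borst, D.~Dadush and D.~Mikulincer. Integrality gaps for random integer programs via discrepancy. In \emph{SODA}, 2023. arXiv:2203.11863.
\bibitem{CGM92} P.~M. Camerini, G.~Galbiati and F.~Maffioli. Random pseudo-polynomial algorithms for exact matroid problems. \emph{J. Algorithms}, 13(2), 1992.
\bibitem{DDM21} S.~S. Dey, Y.~Dubey and M.~Molinaro. Branch-and-bound solves random binary IPs in polytime. In \emph{SODA}, 2021.
\bibitem{DKS23} I.~Doron-Arad, A.~Kulik and H.~Shachnai. An EPTAS for budgeted matching and budgeted matroid intersection. arXiv:2302.05681, 2023.
\bibitem{DKS24} I.~Doron-Arad, A.~Kulik and H.~Shachnai. Lower bounds for matroid optimization problems with a linear constraint. In \emph{ICALP}, 2024. arXiv:2307.07773.
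\bibitem{DSS26} I.~Doron-Arad, H.~Shachnai and G.~Shmerler. Tight approximation results for matroid optimization with a linear constraint. arXiv:2609.28708, 2026.
\bibitem{DF89} M.~E. Dyer and A.~M. Frieze. Probabilistic analysis of the multidimensional knapsack problem. \emph{Math. Oper. Res.}, 14(1), 1989.
\bibitem{ERW24} F.~Eisenbrand, L.~Rohwedder and K.~W\k{e}grzycki. Sensitivity, proximity and FPT algorithms for exact matroid problems. arXiv:2404.03747, 2024.
\bibitem{FT20} A.~Frieze and T.~Tkocz. Probabilistic analysis of algorithms for cost constrained minimum weighted combinatorial objects. arXiv:2009.03416, 2020.
\bibitem{GMS84} A.~V. Goldberg and A.~Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. In \emph{STOC}, 1984.
\bibitem{GM75} C.~Greene and T.~L. Magnanti. Some abstract pivot algorithms. \emph{SIAM J. Appl. Math.}, 29(3), 1975.
\bibitem{HL04} R.~Hassin and A.~Levin. An efficient polynomial time approximation scheme for the constrained minimum spanning tree problem using matroid intersection. \emph{SIAM J. Comput.}, 33(2), 2004.
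\bibitem{KKT95} D.~R. Karger, P.~N. Klein and R.~E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{J. ACM}, 42(2), 1995.
\bibitem{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30(3), 2007.
\bibitem{Lue82} G.~S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In \emph{Applied Probability -- Computer Science: The Interface}, vol.~1, 1982.
\bibitem{Oxl11} J.~Oxley. \emph{Matroid Theory}. Second edition, Oxford University Press, 2011.
\bibitem{RG96} R.~Ravi and M.~X. Goemans. The constrained minimum spanning tree problem. In \emph{SWAT}, 1996.
\end{thebibliography}

\end{document}
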